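# How Much Data Is a Training Window Worth?

Claude

*Autonomous unpublished manuscript*

## Retraining Values from a Single Run via a Random Clock

## Abstract

Window-level influence records how the leave-one-out effect of a training point develops during one run. Data Shapley values and datamodels measure what the point contributes when the model is retrained on subsets. We prove that the first determines the second for gradient descent on linear and kernel least squares with incoherent data. Keeping each point with probability $\alpha$ acts on the mean model, and on the individual marginal contributions, like stopping the full-data run at a random step. That step is the running maximum of an explicit random walk, whose law depends only on $\alpha$ and on how fast the model fits random labels. Shapley values, Banzhaf values and optimal linear datamodels are therefore nonnegative combinations of window scores, up to vanishing error. One backward sweep computes them for all points. The theorem allows arbitrary labels and holds when individual points are memorized, including training to interpolation. In that regime we also prove that influence functions, converged leave-one-out, TracIn and the Aumann–Shapley formula all stay a constant distance from the Shapley values.

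## 1 Introduction

Data attribution has two standards of ground truth. Influence methods estimate the effect of leaving one point out of a given run (Koh and Liang, 2017; Hara et al., 2019). Data Shapley and datamodels average a point's contribution over retraining on random subsets, called *coalitions* (Ghorbani and Zou, 2019; Ilyas et al., 2022).

Xu et al. (2026) resolved the first standard in time. Their Window-level Influence Estimator (WIE) scores a point on any interval of training, and reveals points that matter early, late or intermittently. They regard these scores as complementary to game-theoretic values.

In this paper, we show that **when a point matters determines what it is worth to coalitions of every size**. Let $\mu_j^{[t]}$ be the leave-one-out (LOO) effect of point $j$ at step $t$ of the full-data run. Let $m_j(\alpha)$ be its mean contribution to a random $\alpha$-fraction of the data trained for $T$ steps. We construct a random step $R_T\le T$, common to all points and independent of the labels, such that

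$$m_j(\alpha)\approx \frac1\alpha\,\mathbb E\,\mu_j^{[R_T]}.$$

Existing single-run methods do not give this. In-Run Data Shapley replaces the retraining game by a per-step game (Wang et al., 2025a). Population formulas treat each point as infinitesimal, which amounts to the deterministic clock $R_T=\alpha T$. We show that this clock is wrong once the model memorizes.

There are two obstacles. First, deleting a constant fraction of the data is not a small perturbation. In high dimension, the fluctuations of a retrained model are as large as the model, and a point's residual varies by a constant amount across coalitions. Second, one point's contribution is about $\sqrt N$ times smaller than the model, so an equivalence between whole models does not determine it.

We handle both by deleting points gradually while changing the time scale so that the two effects cancel on average. Our contributions are:

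- We prove a *random-clock law* for marginal contributions (Theorem 1). Its assumptions concern only the full dataset and are deterministic. On Gaussian data, the error at each fixed $\alpha$ is $N^{-1/2+o(1)}$ times the norm of the labels.
- We obtain retraining-based Shapley values and optimal linear datamodels from WIE scores, for parameters, predictions and test loss (Theorem 2). The extra cost is one calibration run and one backward sweep.
- We prove that standard static scores and the deterministic clock cannot achieve this (Theorem 3).

## 2 Related Work

**Static data attribution.** Influence functions (Koh and Liang, 2017) and their leverage-corrected versions (Rubinstein and Hopkins, 2025) target small deletions from a trained model. Datamodels target large random deletions. Their optimal coefficients are mean marginal contributions (Ilyas et al., 2022; Saunshi et al., 2023).

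**Dynamic and trajectory-based influence.** TracIn (Pruthi et al., 2020), SGD-influence (Hara et al., 2019), data value embeddings (Wang et al., 2025b) and WIE are first-order scores along one run. Patil et al. (2024) and Bellec and Tan (2024) study risk estimation along high-dimensional gradient descent, where corrections for self-influence also arise.

**Data valuation.** Shapley, Banzhaf (Wang and Jia, 2023) and Beta Shapley values (Kwon and Zou, 2022) are averages of $m_j(\alpha)$ over $\alpha$. The closest single-run result is *Shapley Density* (2026), which computes a population Shapley value from the checkpoints of one full-batch run. The classical formula for infinitesimal players is due to Aumann and Shapley (1974). Our estimator reduces to that formula when nothing is memorized.

**Subsampling and regularization.** Subsampled ridge regression is asymptotically equivalent to full-data ridge regression with a larger penalty (Patil and Du, 2023; Du and Patil, 2024). Our equation (13) is their equivalence path, an instance of free subordination (Biane, 1998). Their results concern whole ridge estimators and their risks. Ours concern individual contributions along a trajectory.

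We also borrow two ideas. First-return generating functions express subordination for random walks on free products (Woess, 1986). Following a resolvent along characteristics is a standard random matrix technique (von Soosten and Warzel, 2019; for minors, Shlyakhtenko and Tao, 2022).

## 3 Preliminaries and Problem Formulation

### 3.1 Setup

The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\in[N]$, with squared loss. Let $X$ have rows $x_i^\top$, and put

$$K=XX^\top,\qquad \lambda_0=\lambda_{\min}(K),\qquad J=[\lambda_0,\|K\|].$$

No constant below depends on $p$, so kernel regression is included. For a family of vectors $f=(f_j)_{j\le N}$, write $\|f\|_F^2=\sum_j\|f_j\|^2$.

### 3.2 Training Trajectories

Training on a coalition $S\subseteq[N]$ starts at $\theta_S^{[0]}=0$ and follows

$$\theta_S^{[t+1]}=\theta_S^{[t]}+\eta\sum_{i\in S}x_i\big(y_i-\langle x_i,\theta_S^{[t]}\rangle\big).\tag{1}$$

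We drop the subscript when $S=[N]$. Gradients are affine, so (1) is also the exact mean of SGD with independent uniform batches and step size $N\eta$, when points outside $S$ are skipped as in Xu et al.

### 3.3 Window-level Influence

The LOO effect is $\mu_j^{[t]}=\theta^{[t]}-\theta^{[t]}_{[N]\setminus j}$. Our sign is opposite to that of Xu et al. WIE approximates it by

$$\hat\mu_j^{[t+1]}=P\hat\mu_j^{[t]}+\eta\,x_jr_j^{[t]},\qquad \hat\mu_j^{[0]}=0,\tag{2}$$

where $P=I-\eta X^\top X$ and $r^{[t]}=y-X\theta^{[t]}$. The WIE score of a window is $\widehat\Delta_j^{[t_1,t_2]}=\hat\mu_j^{[t_2]}-\hat\mu_j^{[t_1]}$.

### 3.4 Problem Formulation

Let $S$ contain each point independently with probability $\alpha$. Our targets are

$$m_j(\alpha)=\mathbb E\big[\theta^{[T]}_{S\cup j}-\theta^{[T]}_{S\setminus j}\big],\qquad \Phi_j=\int_0^1m_j(\alpha)\,d\alpha.\tag{3}$$

The vectors $m_j(\alpha)$ are the coefficients of the best affine predictor of $\theta_S^{[T]}$ from the indicators of $S$. The Banzhaf value is $m_j(1/2)$, and $\Phi_j$ is the Shapley value (Owen, 1972). We want to recover them from the windows of the full-data run.

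## 4 The Random-Clock Estimator

### 4.1 Overview of the Clock

Let $\nu$ be a probability measure on $J$, by default the eigenvalue distribution of $K$. Its *memorization curve* is

$$h_t=\int(1-\eta\lambda)^t\,d\nu(\lambda).$$

For the default choice, $h_{2t}$ is the expected mean squared training error after $t$ steps on random $\pm1$ labels. Define $b_1,b_2,\dots$ by

$$h_t=\sum_{s=1}^tb_s\,h_{t-s}\qquad(t\ge1).\tag{4}$$

Assume $\eta\|K\|\le1/2$. Then $h_0=1$, and $h$ is positive and log-convex. Kaluza's theorem (1928) states that every such sequence has $b_t\ge0$. Taking generating functions in (4) gives $\sum_tb_t=1-1/\sum_th_t\le1$.

**Definition 1 (Random clock).** *A setback $\xi$ equals $t$ with probability $b_t$, and equals $\infty$ with the remaining probability. Let $W$ be a random walk from $0$ whose steps are $+1$ with probability $\alpha$, and otherwise $1-\xi$ for a fresh setback. The clock is*

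$$R_T=\max_{0\le t\le T}W_t.$$

### 4.2 Step 1: Parameter-level Values

We estimate the true LOO increment at step $t$ by the WIE score of a window of random length $\xi$ ending at $t$:

$$\tilde\mu_j^{[t]}-\tilde\mu_j^{[t-1]}=\mathbb E\,\widehat\Delta_j^{[(t-\xi)_+,\,t]},\qquad\tilde\mu_j^{[0]}=0.\tag{5}$$

We then read this profile at the random clock:

$$\tilde m_j(\alpha)=\frac1\alpha\mathbb E\,\tilde\mu_j^{[R_T]}=\frac1\alpha\sum_{t=1}^T\Pr[R_T\ge t]\;\mathbb E\,\widehat\Delta_j^{[(t-\xi)_+,\,t]},\qquad \tilde\Phi_j=\int_0^1\tilde m_j(\alpha)\,d\alpha.\tag{6}$$

If nothing is memorized, so that $h\equiv1$, then $\xi\equiv1$ and $R_T$ is binomial. In this case $\tilde\Phi_j$ becomes the Aumann–Shapley formula

$$\Phi_j^{\rm AS}=\sum_{t=1}^T\frac{\hat\mu_j^{[t]}}t.$$

### 4.3 Step 2: Query-Based Values

Values for the prediction at $x$ are inner products with $x$. For the test loss $\ell(\theta)=\frac12(\langle x,\theta\rangle-y')^2$, let $q(t)=\nabla\ell(\theta^{[t]})$. The target and its estimate are

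$$m_j^\ell(\alpha)=\mathbb E\big[\ell(\theta^{[T]}_{S\cup j})-\ell(\theta^{[T]}_{S\setminus j})\big],\qquad \tilde m_j^\ell(\alpha)=\big\langle\mathbb E\,q(R_T),\,\tilde m_j(\alpha)\big\rangle.\tag{7}$$

**Implementation.** One calibration run supplies the curve $h$: train on the labels $e_1$ and record the residual of point 1. Section 5 justifies this choice.

Each scalar estimate, including its integral over $\alpha$, has the form $\sum_t\langle q_t,\hat\mu_j^{[t]}\rangle$. Here $q_t$ is a multiple of $x$ that does not depend on $j$. Its coefficient is obtained from polynomials in $\alpha$ of degree $O(T)$. Run the backward sweep $\psi_T=q_T$, $\psi_t=q_t+P\psi_{t+1}$. The estimate for point $j$ is then $\eta\sum_{t<T}r_j^{[t]}\langle\psi_{t+1},x_j\rangle$. All $N$ values cost $O(TNp)+\operatorname{poly}(T)$ arithmetic operations.

## 5 Theoretical Guarantee

Let $\Pi_\lambda$ be the projector onto the eigenvectors of $K$ with eigenvalue at most $\lambda$. Fix $\kappa\ge1$.

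**(A1) Scale.** $\max_i\|x_i\|=1$ and $\eta\|K\|\le1/2$.

**(A2) Incoherence.** The measure $\nu$ has mean at most $1$, and for all $\lambda,i,j$,

$$\big|(\Pi_\lambda)_{ij}-\mathbf 1_{i=j}\,\nu([0,\lambda])\big|\le\delta.$$

**(A3) Horizon.** Either $\eta T\le\kappa$ or $\lambda_0\ge1/\kappa$.

Assumption (A2) is a version of the strong incoherence condition of Candès and Tao (2010). If it holds for some $\nu$, it holds with $2\delta$ for the eigenvalue distribution. It also holds with $2\delta$ for the spectral measure of $K$ at $e_1$, which is the measure the calibration run uses.

The first case of (A3) allows a total SGD step size of order $N$, the scale on which isolated points are fitted. The second allows every $T$, including $T=\infty$.

**Theorem 1 (Random-clock law).** *For every $\epsilon>0$ there are $C,c>0$, depending only on $\kappa$ and $\epsilon$, with the following property. Assume (A1)–(A3) and put $\rho_\alpha=C\min\{1,\alpha^{-C}N^\epsilon\delta\}$. For every $y\in\mathbb R^N$ and $\alpha\in(0,1]$,*

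$$\big\|\mathbb E\,\theta_S^{[T]}-\mathbb E\,\theta^{[R_T]}\big\|\le\rho_\alpha\|y\|,$$

$$\Big\|m(\alpha)-\frac1\alpha\mathbb E\,\mu^{[R_T]}\Big\|_F\le\rho_\alpha\|y\|,\qquad \|m(\alpha)-\tilde m(\alpha)\|_F\le\rho_\alpha\|y\|.\tag{8}$$

*Consequently $\|\Phi-\tilde\Phi\|_F\le 2C(N^\epsilon\delta)^c\|y\|$.*

At $\alpha=1$, the theorem says that (5) removes the linearization bias of WIE. This bias can be the entire signal: when $\lambda_0>0$, the score $\hat\mu_j^{[T]}$ tends to zero as $T\to\infty$, while the LOO effect generally does not.

For the test loss we also require that no single point dominates the labels.

**(A4) Spread labels.** $\|\Pi_\lambda y\|_\infty\le\delta\|y\|$ for all $\lambda$.

**Theorem 2 (Test loss).** *Assume (A1)–(A4). Let the test point $(x,y')$ satisfy $x\sim\mathcal N(0,\Sigma)$, $\|\Sigma\|\|y\|^2\le\kappa$ and $\mathbb E\,y'^4\le\kappa$. Then, after adjusting $C$ and $c$,*

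$$\mathbb E_{x,y'}\sum_j\big(m_j^\ell(\alpha)-\tilde m_j^\ell(\alpha)\big)^2\le\rho_\alpha^2.$$

*The Shapley values of the test loss obey the same bound with $2C(N^\epsilon\delta)^c$ in place of $\rho_\alpha$.*

The condition on $\Sigma$ is the usual proportional scaling, $\|\Sigma\|=O(1/N)$ and $\|y\|^2=O(N)$. Appendices A–C contain the proofs.

## 6 Consequences

We examine the theorems through four questions. The proofs are in Appendix D.

### 6.1 RQ1: Which Data Are Incoherent?

**Proposition 1.** *If the $x_i$ are i.i.d. centered Gaussian with any covariance, then after rescaling, (A2) holds with $\delta=O(\sqrt{\log N/N})$ with probability at least $1-1/N$. If the pairs $(x_i,y_i)$ are i.i.d. centered Gaussian, so does (A4).*

The theorems themselves use no randomness in the data. Assumption (A2) can be checked from the given Gram matrix.

### 6.2 RQ2: Is the Error Small Relative to the Values?

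**Proposition 2.** *Assume (A1) and let $\nu$ be the eigenvalue distribution. If the labels contain independent centered noise of variance $\sigma^2$, then both $\mathbb E\|m(\alpha)\|_F^2$ and $\mathbb E\|\Phi\|_F^2$ are at least $\sigma^2N(1-h_T)^2$.*

Suppose that $\mathbb E\|y\|^2=O(N)$, that $\delta$ is polynomially small, and that the run fits a constant fraction of the noise. Theorem 1 then gives vanishing *relative* error.

### 6.3 RQ3: What Do the Temporal Patterns Mean?

Take $\lambda_0\ge1/\kappa$ and $T=\infty$. Let $\omega_\alpha\ge0$ solve $\int\frac{\lambda}{\omega_\alpha+\lambda}\,d\nu=\alpha$. By the proof of Lemma 1 below, $\Pr[R_\infty\ge t]=(1+\eta\omega_\alpha)^{-t}$. Thus (8) becomes

$$m_j(\alpha)\approx\frac1\alpha\sum_{t\ge1}(1+\eta\omega_\alpha)^{-t}\big(\mu_j^{[t]}-\mu_j^{[t-1]}\big).\tag{9}$$

The datamodel of fully converged retraining is a discounted sum of window influences, and smaller coalitions discount more heavily. In the vocabulary of Xu et al., Early Influencers are valuable when data are scarce, while Late Bloomers realize their value only in large coalitions.

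### 6.4 RQ4: Could a Simpler Score Do the Same?

Call a score *static* if it has the form $c_j(y)\,d_j$, where $c_j$ is any scalar function and the vector $d_j$ does not depend on the labels. This class contains influence functions with any damping at any checkpoint, exact LOO at convergence, and TracIn for predictions.

**Theorem 3 (Separation).** *Consider a sequence of datasets satisfying (A1) and (A2), with $N\to\infty$, $\delta\le N^{-c_0}$ for a fixed $c_0>0$, and $J\subseteq[1/\kappa,\kappa]$. Suppose $\nu$ converges weakly to a measure that is not a point mass. Let $T=\infty$ and $y\sim\mathcal N(0,I)$. There is $c_1>0$ such that, for large $N$,*

$$\mathbb E\|\Phi-\Phi'\|_F^2\ge c_1N$$

*for every static score $\Phi'$ and for $\Phi'=\Phi^{\rm AS}$. In contrast, $\mathbb E\|\Phi-\tilde\Phi\|_F^2=o(N)$.*

## 7 Conclusion

For incoherent least squares, subsampling the data is equivalent to a random change of training time, down to the contributions of individual points. The rate of exchange is set by how quickly the model memorizes random labels. The windows of one run therefore contain its retraining-based Shapley values and its optimal datamodels at every sampling rate.

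## Limitations

**Model class.** The proofs require squared loss, fixed features and a constant step size. We make no claim about feature learning. For SGD, Theorem 1 describes means over the batch order.

**Data assumptions.** Incoherence excludes isolated pairs of duplicates and groups that are memorized at different speeds. The constants deteriorate quickly with $\kappa$, so power-law spectra trained to interpolation are not covered.

**Error norm.** The bounds control Euclidean error and typical test points. They do not give small relative error for every fixed query or for the population risk. We report no experiments.

## A Derivation of the Random Clock

Constants $C$, and those implicit in $\asymp$, depend only on $\kappa$ and $\epsilon$. For complex $z\notin-J$, define

$$G_S(z)=(z+K_S)^{-1},\qquad g(z)=\int\frac{d\nu(\lambda)}{z+\lambda},\qquad a(z)=\frac1{1+|z|}.$$

Here $K_S$ is the principal submatrix, whose spectrum lies in $J$. We pad $G_S$ with zeros to size $N\times N$, and write $G=G_{[N]}$.

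Let $d$ be the distance from $0$ to the segment $z+J$, and let $n$ be the unit complex number pointing to its nearest point. By convexity,

$$\operatorname{Re}\,\bar n(z+\lambda)\ge d>0\qquad(\lambda\in J).\tag{10}$$

In particular $g(z)\ne0$, and $(G_S)_{kk}\neq0$ for $k\in S$. The Schur complement formula gives

$$G_S-G_{S\setminus k}=\frac{G_Se_ke_k^\top G_S}{(G_S)_{kk}}\qquad(k\in S).\tag{11}$$

### A.1 Generating Functions

For a sequence with $f^{[0]}=0$, define the transform

$$\mathcal Tf(z)=\sum_{t\ge1}\big(f^{[t]}-f^{[t-1]}\big)s^t,\qquad s=\frac1{1+\eta z}.$$

We work on $\mathcal D=\{z:|1+\eta z|>1-\eta\lambda_0\}$, which is disjoint from $-J$. Let $B(s)=\sum_tb_ts^t$. Since $b_t\le h_t\le(1-\eta\lambda_0)^t$, this series converges on $\mathcal D$, and (4) gives

$$1-B(s)=\frac1{\sum_th_ts^t}=\frac{\eta s}{g(z)}.$$

The increments in (1) are $\eta X_S^\top(I-\eta K_S)^ty_S$. Put $u_j=X^\top Ge_j$ and $v=Gy$. Summing geometric series, and using (11), (2) and (5) in turn, gives on $\mathcal D$

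$$\mathcal T\theta_S=X^\top G_Sy,\quad \mathcal T\mu_j=\frac{u_jv_j}{G_{jj}},\quad \sum_t\hat\mu_j^{[t]}s^t=\frac{u_jv_j}{\eta s},\quad \mathcal T\tilde\mu_j=\frac{u_jv_j}{g}.\tag{12}$$

For the third identity we used $P^tx_j=X^\top(I-\eta K)^te_j$. The fourth is the third multiplied by $1-B(s)$. All these series converge absolutely.

**Lemma 1 (Time change).** *There is an analytic map $\omega:\mathcal D\to\mathcal D$ such that, for $f\in\{\theta,\mu_j,\tilde\mu_j\}$, the sequence $t\mapsto\mathbb Ef^{[R_t]}$ has transform $\mathcal Tf(\omega(z))$. It satisfies*

$$z=\omega-\frac{1-\alpha}{g(\omega)}.\tag{13}$$

*Moreover, for each $z\in\mathcal D$ there are $c\ge0$ and $\lambda'\in J$ with $\omega=z+c(z+\lambda')$.*

*Proof.* Let $\tau_t$ be the first time that $W$ reaches level $t$, and let $F(s)=\mathbb E[s^{\tau_1};\tau_1<\infty]$. The walk rises by at most one per step, so $\tau_t$ has generating function $F^t$. Conditioning on the first step gives

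$$F=s\big(\alpha+(1-\alpha)B(F)\big).$$

We check convergence. For real $0\le s<1/(1-\eta\lambda_0)$ we have $B(s)<1$. The truncations $F_k=\mathbb E[s^{\tau_1};\tau_1\le k]$ satisfy $F_{k+1}\le s(\alpha+(1-\alpha)B(F_k))$, so $F_k\le s$ by induction. Hence $|F(s)|\le F(|s|)\le|s|$ on the whole disc. The equation for $F$ also shows that $F(s)\neq0$ when $s\ne0$.

Define $\omega$ by $F(s)=1/(1+\eta\omega)$. Dividing the equation for $F$ by $sF$ and using $1-B(F)=\eta F/g(\omega)$ gives (13). The sequence $f^{[R_\cdot]}$ receives the increment $f^{[t]}-f^{[t-1]}$ at time $\tau_t$, which proves the formula for its transform.

For the last claim, fix a unit complex number $n$ and consider the half-plane

$$H=\{\zeta:\operatorname{Re}\bar n(\zeta+\lambda)>0\text{ for all }\lambda\in J\}.$$

If $\omega\in\overline H$, then $\operatorname{Re}(\bar n/g(\omega))\ge0$. By (13), $\omega(z)\in\partial H$ would therefore force $z\notin H$. The set $H\cap\mathcal D$ is connected, and $\omega(z)=z/\alpha+O(1)$ at infinity. So $\omega$ maps $H\cap\mathcal D$ into $H$.

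Consequently $\operatorname{Re}\bar n(\omega-z)\ge0$ whenever $\operatorname{Re}\bar n(z+\lambda)>0$ on $J$. By duality, $\omega-z$ lies in the closed convex cone generated by $z+J$. ∎

### A.2 Inversion

For $L\ge1+\kappa$, let

$$\Omega=\{z:\ |z+\lambda|\ge(1+|z|+\lambda)/L\ \text{ for all }\lambda\in J\}.$$

**Lemma 2.** *For a suitable $L\le C$, there is a circle $\Gamma\subset\Omega\cap\mathcal D$ such that*

$$\|f^{[T]}\|\le C\sup_{z\in\Gamma}a(z)^{-1/2}\|\mathcal Tf(z)\|$$

*for every sequence in a normed space whose transform converges absolutely on $\Gamma$.*

*Proof.* Let $\Gamma$ be given by $1+\eta z=\varrho e^{i\phi}$ for $|\phi|\le\pi$, where $\varrho=1\pm\eta/(2\kappa)$. We take the plus sign in the first case of (A3) and the minus sign otherwise. Then $\Gamma\subset\mathcal D$ and $\varrho^T\le2$. Also $\varrho\in[3/4,5/4]$, because (A1) implies $\eta\le1/2$. For $\lambda\in J\cup\{0\}$,

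$$\eta^2|z+\lambda|^2=\eta^2\Big(\lambda\pm\frac1{2\kappa}\Big)^2+4\varrho(1-\eta\lambda)\sin^2\frac\phi2.$$

Hence $|z+\lambda|\asymp1+\lambda+|\phi|/\eta$, which gives $\Gamma\subset\Omega$. Fourier inversion gives

$$f^{[T]}=\frac1{2\pi}\int_{-\pi}^\pi\mathcal Tf(z)\sum_{t=1}^T(1+\eta z)^t\,d\phi.$$

The inner sum has modulus at most $C/(\eta|z|)\le C/(\eta+|\phi|)$. Finally, $a(z)\asymp\eta/(\eta+|\phi|)$ and $\int\eta^{1/2}(\eta+|\phi|)^{-3/2}d\phi\le4$. ∎

### A.3 Resolvent Bounds

**Lemma 3.** *For $z\in\Omega$, $a=a(z)$ and $k\in S$,*

$$\|G_S\|\le La,\quad\|X^\top G_S\|\le La^{1/2},\quad\|X^\top G_Se_k\|\le La,\quad |(G_S)_{kk}|\asymp|g(z)|\asymp a.\tag{14}$$

*If also $z\in\mathcal D$, put $\omega=\omega(z)$ and $z_\beta=\omega-(1-\beta)/g(\omega)$. Then $z_\alpha=z$ and $z_1=\omega$, and for all $\beta\in[\alpha,1]$,*

$$z_\beta\in\Omega,\qquad|g(\omega)|\asymp\beta\,a(z_\beta).\tag{15}$$

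*Proof.* The upper bounds in (14) follow from the spectral theorem, the definition of $\Omega$, and $K_{kk}\le1$.

Both $(G_S)_{kk}$ and $g(z)$ have the form $\int(z+\lambda)^{-1}d\pi$, where $\pi$ is a probability measure on $J$ with mean at most $1$. By (10) and Jensen's inequality, their modulus is at least

$$\int\frac{d}{(|z|+\lambda)^2}\,d\pi\ge da^2\ge\frac aL.$$

By Lemma 1, $z_\beta=z+c'(z+\lambda')$ for some $c'\in[0,c]$. For $\lambda\in J$, put $\lambda''=(\lambda+c'\lambda')/(1+c')\in J$. Then

$$|z_\beta+\lambda|=(1+c')|z+\lambda''|\ge\frac{(1+c')(1+|z|)+\lambda+c'\lambda'}L\ge\frac{1+|z_\beta|+\lambda}L.$$

So $z_\beta\in\Omega$. Next,

$$\beta=1-(\omega-z_\beta)g(\omega)=\int\frac{z_\beta+\lambda}{\omega+\lambda}\,d\nu.$$

The integral has modulus at most $La(\omega)/a(z_\beta)\le C|g(\omega)|/a(z_\beta)$. This is the lower bound in (15).

For the upper bound, take $n$ and $d$ from (10) at $z_\beta$. The number $\omega-z_\beta$ is a nonnegative multiple of $z_\beta+\lambda'$, so $e:=\operatorname{Re}\bar n(\omega-z_\beta)\ge0$. All the numbers $\bar n(\omega+\lambda)$ lie in the half-plane $\{\operatorname{Re}\ge d+e\}$. Inversion maps this half-plane to a convex set, so their harmonic mean $\bar n/g(\omega)$ lies in the half-plane too. Since $\beta/g(\omega)=1/g(\omega)-(\omega-z_\beta)$, we obtain $|\beta/g(\omega)|\ge d\ge1/(La(z_\beta))$. ∎

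## B Proof of Theorem 1

Fix $z\in\Omega\cap\mathcal D$. Write $a=a(z)$, $\omega=\omega(z)$, $g=g(\omega)$ and $\bar\delta=N^\epsilon\delta$. The symbol $\lesssim$ hides a factor $C\alpha^{-C}$. By (15), $a(z_\beta)\asymp\alpha a/\beta$.

Let $\mathbb E_\beta$ denote expectation over coalitions with inclusion probability $\beta$. Differentiating the product measure gives

$$\frac d{d\beta}\mathbb E_\beta f(\beta,S)=\mathbb E_\beta\,\mathcal Lf,\qquad \mathcal Lf=\partial_\beta f+\frac1\beta\sum_{k\in S}\big(f(S)-f(S\setminus k)\big).$$

We use the Efron–Stein inequality in the form $\operatorname{Var}f\le\mathbb E\sum_{k\in S}|f(S)-f(S\setminus k)|^2$ (Boucheron et al., 2013, Theorem 3.1).

**Step 1: Coalitions inherit incoherence.** Let $w$ be a vector with $\|w\|\le1$ and $\|\Pi_\lambda w\|_\infty\le\delta$ for all $\lambda$. Theorem 1 needs only $w=0$. Let $I_S$ be the coordinate projector onto $S$. With $G_S=G_S(z_\beta)$, define the $N\times(N+1)$ matrices

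$$\tilde G=[\,G_S,\ G_Sw\,],\qquad Z=\Big[\,G_S-\frac g\beta I_S,\ G_Sw\,\Big],$$

and let $Z_*=\max_{i,j}|Z_{ij}|$. We claim that

$$(\mathbb E_\beta Z_*^2)^{1/2}\lesssim\bar\delta a\qquad(\alpha\le\beta\le1).\tag{16}$$

We have $\partial_\beta G_S=-G_S^2/g$ and $\mathcal L(I_S/\beta)=0$. Together with (11), these give

$$\mathcal LG_S=G_S\Lambda G_S,\qquad\mathcal LZ=G_S\Lambda\tilde G,\tag{17}$$

where $\Lambda$ is diagonal, supported on $S$, with

$$\Lambda_{kk}=\frac1{\beta(G_S)_{kk}}-\frac1g=-\frac{Z_{kk}}{g\,(G_S)_{kk}}.$$

Thus deleting data and changing the time scale cancel up to the error $Z_{kk}$.

Let $r=\max\{4,2/\epsilon\}$, $\Psi=\sum_{i,j}|Z_{ij}|^r$ and $Y^k=Z(S)-Z(S\setminus k)$. A second-order Taylor bound for $|\cdot|^r$ gives

$$-\mathcal L\Psi\le r\sum_{i,j}|Z_{ij}|^{r-1}|(\mathcal LZ)_{ij}|+\frac C\beta\sum_{k\in S}\sum_{i,j}\Big(|Z_{ij}|^{r-2}|Y^k_{ij}|^2+|Y^k_{ij}|^r\Big).$$

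Consider the first sum. The entrywise $\ell_r$ norm is at most the Schatten $r$-norm, because

$$\sum_{i,j}|M_{ij}|^r\le\sum_i(MM^*)_{ii}^{r/2}\le\operatorname{tr}(MM^*)^{r/2}.$$

By (14), (15) and (17), the entrywise $\ell_r$ norm of $\mathcal LZ$ is therefore at most

$$\|G_S\|\,\|\tilde G\|\Big(\sum_k|\Lambda_{kk}|^r\Big)^{1/r}\le\frac C\beta\Psi^{1/r}.$$

Hölder's inequality bounds the first sum by $C\Psi/\beta$.

In the second sum, the terms with $i=k$ have $Y^k_{kj}=Z_{kj}$ and contribute $2\Psi$. For $i\ne k$, (11) gives

$$|Y^k_{ij}|^2=|Z_{ik}|^2p_{kj},\qquad p_{kj}=\frac{|\tilde G_{kj}|^2}{|(G_S)_{kk}|^2}.$$

By (14), all row and column sums of $(p_{kj})$ are at most $C$. Each remaining summand is at most $C(|Z_{ij}|^r+|Z_{ik}|^r)p_{kj}$, so these terms contribute at most $C\Psi$.

Hence $-\mathcal L\Psi\le C\Psi/\beta$, and $\beta^C\mathbb E_\beta\Psi$ is nondecreasing in $\beta$. At $\beta=1$ we have $S=[N]$. Integration by parts, using (A2) and the condition on $w$, gives

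$$Z_*\le\delta\Big(\int_J\frac{d\lambda}{|\omega+\lambda|^2}+\max_{\lambda\in J}\frac1{|\omega+\lambda|}\Big)\le C\delta\,a(\omega).\tag{18}$$

So $\mathbb E_\beta\Psi\le2N^2\beta^{-C}(C\delta a)^r$, which proves (16).

**Step 2: The mean resolvent.** Let $\bar G=\mathbb E_\alpha G_S(z)$. By (17),

$$G(\omega)-\bar G=\int_\alpha^1\mathbb E_\beta[G_S\Lambda G_S]\,d\beta.$$

Applying (14)–(16) inside the integral gives

$$\|\bar G-G(\omega)\|\lesssim\bar\delta a,\qquad\|X^\top(\bar G-G(\omega))\|\lesssim\bar\delta a^{1/2}.\tag{19}$$

**Step 3: Marginal contributions.** Now set $\beta=\alpha$. Put $u_j^S=X^\top G_S(z)e_j$ and $v^S=G_S(z)y$. Let $u_j$ and $v$ denote the full-data quantities at $\omega$. Write $\mathbb E^j$ for expectation conditional on $j\in S$. On nonnegative variables, $\mathbb E^j\le\alpha^{-1}\mathbb E$.

Regard $m_j(\alpha)$ as a sequence in the horizon. By (11) and (12),

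$$\mathcal Tm_j=\mathbb E^j\bigg[\frac{u_j^Sv_j^S}{(G_S)_{jj}}\bigg].$$

We make three replacements. Each changes the family $(\mathcal Tm_j)_j$ by $\lesssim\bar\delta a^{1/2}\|y\|$ in Frobenius norm.

*(a) Replace $1/(G_S)_{jj}$ by $\alpha/g$.* These differ by at most $CZ_*/a^2$. Since $\|u_j^S\|\le La$ and $\|v^S\|\le La\|y\|$, Jensen's inequality bounds the squared change by $C\alpha^{-1}\mathbb EZ_*^2\,\|y\|^2$. Now apply (16) and $a\le1$.

*(b) Replace $\mathbb E^j[u_j^Sv_j^S]$ by $\mathbb E^ju_j^S\cdot\mathbb E^jv_j^S$.* For any unit vector $q\in\mathbb C^p$, Efron–Stein and (11) give

$$\operatorname{Var}^j(q^*u_j^S)\le\mathbb E^j\sum_{k\in S\setminus j}\frac{|q^*X^\top G_Se_k|^2\,|Z_{kj}|^2}{|(G_S)_{kk}|^2}\le\frac Ca\,\mathbb E^jZ_*^2\lesssim\bar\delta^2a.$$

By Cauchy–Schwarz and the choice of the best $q$,

$$\big\|\mathbb E^j[(u_j^S-\mathbb E^ju_j^S)v_j^S]\big\|^2\lesssim\bar\delta^2a\,\mathbb E^j|v_j^S|^2.$$

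The sum over $j$ is $\lesssim\bar\delta^2a^3\|y\|^2$. The prefactor satisfies $|\alpha/g|\le C/a$, which gives the required bound.

*(c) Replace the means by full-data quantities.* We have $\mathbb E^ju_j^S=X^\top\bar Ge_j/\alpha$ and $\mathbb E^jv_j^S=(\bar Gy)_j/\alpha$. By (19),

$$\max_j\|X^\top\bar Ge_j-u_j\|\lesssim\bar\delta a^{1/2},\qquad\|\bar Gy-v\|\lesssim\bar\delta a\|y\|.$$

Together with $\|u_j\|\le Ca$, $\|\bar Gy\|\le Ca\|y\|$ and $|\alpha/g|\le C/a$, these give the required bound.

The three replacements leave

$$\frac{u_jv_j}{\alpha g}=\frac1\alpha\mathcal T\tilde\mu_j(\omega).$$

By (18), changing $g$ to $G_{jj}(\omega)$ costs a further $C\delta a\|y\|$ and produces $\alpha^{-1}\mathcal T\mu_j(\omega)$.

**Step 4: Returning to training time.** Lemmas 1 and 2 turn (19) and Step 3 into the three bounds of Theorem 1, with right side $C\alpha^{-C}\bar\delta\|y\|$.

We also need bounds uniform in $\alpha$. For every $S$, (14) gives

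$$\|X^\top G_Sy\|\le Ca^{1/2}\|y\|,\qquad\sum_{j\in S}\bigg\|\frac{u_j^Sv_j^S}{(G_S)_{jj}}\bigg\|^2\le Ca^2\|y_S\|^2.\tag{20}$$

Since $\mathbb E\|y_S\|^2=\alpha\|y\|^2$, Jensen's inequality yields $\|\mathcal Tm\|_F\le Ca\|y\|$.

On the clock side, $a(\omega)\asymp\alpha a$. Hence $\|\mathcal T\theta(\omega)\|\le Ca^{1/2}\|y\|$, and both $\alpha^{-1}\mathcal T\mu(\omega)$ and $\alpha^{-1}\mathcal T\tilde\mu(\omega)$ have Frobenius norm at most $Ca\|y\|$. By Lemma 2, every quantity compared in the theorem has norm at most $C\|y\|$. This proves the bounds with $\rho_\alpha$. The case $T=\infty$ follows by taking limits.

Finally, split $\int_0^1\rho_\alpha\,d\alpha$ at $\alpha=\min\{1,\bar\delta^{1/(C+1)}\}$. The integral is at most $2C\bar\delta^{1/(C+1)}$, which gives the Shapley bound. ∎

## C Proof of Theorem 2

Write $\theta=\theta_S^{[T]}$ and $\bar\theta=\mathbb E\theta$. Let $D$ be the matrix with columns $D_j=\theta_S^{[T]}-\theta_{S\setminus j}^{[T]}$. By (20) and Lemma 2, every $S$ satisfies

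$$\|\theta\|\le C\|y\|,\qquad\|D\|_F\le C\|y_S\|.$$

The transform of $D$ is $X^\top G_S\operatorname{diag}\big(v_j^S/(G_S)_{jj}\big)$. By (A4) we may take $w=y/\|y\|$ in Step 1. The operator norm of this transform is then at most $Ca^{-1/2}Z_*\|y\|$. Lemma 2, applied in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, gives

$$\mathbb E\|D\|^2\lesssim\bar\delta^2\|y\|^2.\tag{21}$$

Expanding the quadratic loss gives

$$m_j^\ell=\langle\nabla\ell(\bar\theta),m_j\rangle+x^\top M_jx,\qquad M_j=\frac1\alpha\mathbb E\Big[D_j\big(\theta-\bar\theta-\tfrac12D_j\big)^\top\Big].$$

For Gaussian $x$, we have $\mathbb E(x^\top Mx)^2\le(\operatorname{tr}\Sigma M)^2+2\|\Sigma\|^2\|M\|_F^2$. The terms that arise are controlled by

$$\sum_j\big(\mathbb E\langle D_j,\Sigma(\theta-\bar\theta)\rangle\big)^2\le C\|\Sigma\|^2\|y\|^2\,\mathbb E\|D\|^2,$$

$$\sum_j\big(\mathbb E\|D_j\|^2\big)^2\le\mathbb E\big[\|D\|^2\|D\|_F^2\big]\le C\|y\|^2\,\mathbb E\|D\|^2,$$

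$$\sum_j\big\|\mathbb E[D_j(\theta-\bar\theta)^\top]\big\|_F^2\le\|\operatorname{Cov}\theta\|\;\mathbb E\|D\|_F^2\le C\|y\|^2\,\mathbb E\|D\|^2.$$

The last line uses Cauchy–Schwarz in each coordinate of $D_j$, and the Efron–Stein bound $\|\operatorname{Cov}\theta\|\le\mathbb E\|D\|^2$. With (21) and $\|\Sigma\|\|y\|^2\le\kappa$, we obtain

$$\mathbb E_x\sum_j(x^\top M_jx)^2\lesssim\bar\delta^2.$$

Let $\tilde\theta=\mathbb E\theta^{[R_T]}$. Since $\nabla\ell$ is affine, $\mathbb Eq(R_T)=\nabla\ell(\tilde\theta)$. Hence

$$\langle\nabla\ell(\bar\theta),m_j\rangle-\tilde m_j^\ell=(\langle x,\bar\theta\rangle-y')\langle x,m_j-\tilde m_j\rangle+\langle x,\bar\theta-\tilde\theta\rangle\langle x,\tilde m_j\rangle.$$

Apply Cauchy–Schwarz, the bound $\mathbb E\langle x,u\rangle^4\le3\|\Sigma\|^2\|u\|^4$, and Theorem 1. The expected sum of squares of these differences is $\lesssim\bar\delta^2$.

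The same moment bound gives estimates uniform in $\alpha$:

$$\mathbb E\sum_j(m_j^\ell)^2\le\frac C\alpha\|\Sigma\|\,\mathbb E\|D\|_F^2\le C,\qquad \mathbb E\sum_j(\tilde m_j^\ell)^2\le C\|\Sigma\|\|\tilde m\|_F^2\le C.$$

This proves the bound with $\rho_\alpha$. Minkowski's inequality in $\alpha$ gives the Shapley statement. ∎

## D Proofs for Section 6

### D.1 Proposition 1

Before rescaling, the law of $X$ is invariant under $X\mapsto OX$ for an independent Haar orthogonal matrix $O$. Rescaling does not change the family of spectral projectors.

For a projector $\Pi$ and a fixed unit vector $w$, the quantity $w^\top O\Pi O^\top w$ is a 2-Lipschitz function of a uniform point on the sphere. Its mean is $\operatorname{rank}\Pi/N$. By concentration on the sphere, it deviates from the mean by more than $t$ with probability at most $2e^{-cNt^2}$.

Take $w=e_i$ and $w=(e_i\pm e_j)/\sqrt2$, and apply a union bound over these vectors and the at most $N$ nonzero projectors. This gives (A2) for the eigenvalue distribution. The same argument applied to $e_i^\top O\Pi y$ gives (A4). ∎

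### D.2 Proposition 2

The vector $m_j$ is linear in $y$, and $\|x_j\|\le1$. Therefore $\mathbb E\|m_j\|^2\ge\sigma^2s_j^2$, where

$$s_j=\langle x_j,\partial m_j/\partial y_j\rangle=\mathbb E^jf(K_S)_{jj},\qquad f(\lambda)=1-(1-\eta\lambda)^T.$$

The function $f$ is concave on $J$. Jensen's inequality on each eigenvector of $K_S$ gives $\operatorname{tr}f(K_S)\ge\sum_{j\in S}f(K)_{jj}$. Hence

$$\sum_js_j=\alpha^{-1}\mathbb E\operatorname{tr}f(K_S)\ge N(1-h_T).$$

Cauchy–Schwarz finishes the proof for $m(\alpha)$. For $\Phi$, first integrate $s_j$ over $\alpha$. ∎

### D.3 Theorem 3

The bound for $\tilde\Phi$ is Theorem 1 with $\epsilon=c_0/2$. Let $\nu_\infty$ be the limit of $\nu$.

**Static scores.** By (11) at $z=0$, we have $\Phi_j=X^\top Q_jy$, where

$$Q_j=\int_0^1\mathbb E^j_\alpha\bigg[\frac{G_Se_je_j^\top G_S}{(G_S)_{jj}}\bigg]d\alpha.$$

Let $V=[e_j,\,Ke_j]$, so that $\|V\|^2\le1+\kappa^2$. Since $(KG_S)_{jj}=1$ for $j\in S$,

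$$V^\top Q_jV=\begin{pmatrix}\int_0^1\mathbb E_\alpha^j(G_S)_{jj}\,d\alpha&1\\[2pt]1&\int_0^1\mathbb E_\alpha^j\big[1/(G_S)_{jj}\big]\,d\alpha\end{pmatrix}.$$

Here $(G_S)_{jj}\in[1,\kappa]$, and $0\in\Omega\cap\mathcal D$. By (16) and (13), $(G_S)_{jj}$ converges in probability, uniformly in $j$, to

$$\gamma(\alpha)=\frac{\int(\omega+\lambda)^{-1}d\nu_\infty}{\int\lambda(\omega+\lambda)^{-1}d\nu_\infty},$$

where $\omega\ge0$ is the unique number making the denominator equal to $\alpha$.

The function $\gamma$ is continuous. It tends to $1/\int\lambda\,d\nu_\infty$ as $\alpha\to0$, and to the strictly larger value $\int\lambda^{-1}d\nu_\infty$ as $\alpha\to1$. By dominated convergence and the strict Cauchy–Schwarz inequality,

$$\det(V^\top Q_jV)\longrightarrow\int_0^1\gamma\,d\alpha\int_0^1\gamma^{-1}d\alpha-1>0.$$

So the second singular value of $Q_j$ is bounded below, uniformly in $j$. The same holds for $X^\top Q_j$, because $\lambda_0\ge1/\kappa$. By the Eckart–Young theorem, the expected squared distance from $X^\top Q_jy$ to any fixed line $\mathbb Rd_j$ is at least the square of that singular value. Summing over $j$ proves the claim.

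**The Aumann–Shapley formula.** Integrating the third identity in (12) against $ds/s$ over $(0,1)$ gives

$$\Phi_j^{\rm AS}=\int_0^\infty u_j(z)v_j(z)\,dz.$$

Let $\nu_j$ be the spectral measure of $K$ at $e_j$. Then

$$\Big\langle x_j,\frac{\partial\Phi_j^{\rm AS}}{\partial y_j}\Big\rangle=\int_0^\infty(KG)_{jj}\,G_{jj}\,dz=\iint\frac{\lambda+\lambda'}2\cdot\frac{\log\lambda-\log\lambda'}{\lambda-\lambda'}\,d\nu_j(\lambda)\,d\nu_j(\lambda').$$

The integrand is the ratio of the arithmetic mean to the logarithmic mean. It equals $1$ on the diagonal and exceeds $1$ elsewhere. By (A2), the integral converges uniformly in $j$ to a limit $1+c_2$ with $c_2>0$.

For the true Shapley value, $\langle x_j,\partial\Phi_j/\partial y_j\rangle=1$, because every coalition containing $j$ interpolates $y_j$. Both scores are linear in $y$, so

$$\mathbb E\|\Phi_j-\Phi_j^{\rm AS}\|^2\ge c_2^2-o(1)$$

uniformly in $j$. Summing over $j$ completes the proof. ∎
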